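\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title[The success probability of least squares algorithms]{
On the success probability of \\
least squares algorithms for $L_2$-approximation \\
down to constant oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
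Consider $L_2$-approximation in a reproducing kernel Hilbert space
with square-summable approximation numbers $a_j$, and let
$\gamma_k^2=\max\{a_k^2,\frac1k\sum_{j\ge k}a_j^2\}$.
Weighted least squares on a $k$-dimensional subspace is known to have
worst-case error $O(\gamma_k)$ with high probability for
$n\gtrsim k\ln k$ i.i.d.~points, and also for certain selected sets
of $n\asymp k$ points. We show that both facts are cases of one estimate.
For every $\eta\in(0,1/2]$ and $n\ge C_\eta k$, i.i.d.~points with an
explicit density give an error of at most $C_\eta\gamma_k$ with
probability at least
\[
\bigl(1-e^{-(1-\eta)^2\,n/k}\bigr)^k .
\]
Conversely, there are spaces in which no sampling distribution and no
algorithm reach this error with probability above the coupon collector's
bound $(1-(1-1/k)^n)^k$.

The proof rests on a product form of the matrix Chernoff inequality for
independent positive semidefinite $m\times m$ matrices of bounded trace.
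The usual probability $1-mq$ is replaced by $(1-q)^m$. In the upper tail,
the mean is replaced by the bound of Marcus, Spielman and Srivastava
from their solution of the Kadison--Singer problem.
\end{abstract}

\maketitle

Throughout, $H$ is an infinite-dimensional reproducing kernel Hilbert
space of real or complex functions on a set $D$, embedded continuously
and injectively into $L_2=L_2(D,\mathcal A,\mu)$.
The smallest worst-case error that can be reached with the values at
$x_1,\dots,x_n\in D$ is
\[
\rad(x_1,\dots,x_n)\,:=\,\inf_{\Phi\colon\IC^n\to L_2}\;
\sup_{\|f\|_H\le1}\,\bigl\|f-\Phi(f(x_1),\dots,f(x_n))\bigr\|_{L_2},
\]
and its infimum over the points is the \emph{sampling number} $e_n$.
The benchmark is given by the \emph{approximation numbers}
$a_0\ge a_1\ge\dots>0$, the singular values of the embedding.
We always assume that $\sum_j a_j^2<\infty$ and put
\[
\gamma_k\,:=\,\max\Big\{a_k,\ \Big(\frac1k\sum_{j\ge k}a_j^2\Big)^{1/2}\Big\},
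\qquad\text{so that}\qquad
\gamma_k^2\,\le\,\frac2k\sum_{j\ge\lfloor k/2\rfloor}a_j^2 .
\]
For optimal points, Dolbeault, Krieg and Ullrich proved the following.

\begin{thm}[\cite{DKU23}]\label{thm:DKU}
There is an absolute constant $C\in\IN$ such that, for every $H$ as above
and every $k\in\IN$,
\[
e_{Ck}^2\,\le\,\frac1k\sum_{j\ge k}a_j^2 .
\]
\end{thm}

This removed the logarithmic factors from~\cite{KU21,NSU22}.
In general the right-hand side cannot be replaced by $a_k^2$,
see~\cite{HKNV22}. The proof selects points by means of the solution of
the Kadison--Singer problem~\cite{MSS15}. A more constructive choice of
points and weights, with far better constants, was found
in~\cite{CDKU26}. These results show that good point sets exist.
Our question is how frequent they are.

\smallskip

We study it for the method of Krieg and Ullrich~\cite{KU21}, with one
free parameter. Let $b_1,b_2,\dots$ be an orthogonal basis of $H$ that is
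orthonormal in $L_2$ and satisfies $\|b_{j+1}\|_H=1/a_j$, and let $V_k$
be the span of $b_1,\dots,b_k$. For $\eta\in(0,1/2]$, draw
$x_1,\dots,x_n$ independently with $\mu$-density
\[
\varrho(x)\,=\,\varrho_{k,\eta}(x)\,:=\,
\frac{1-\eta}{k}\sum_{j\le k}|b_j(x)|^2
\,+\,\eta\,\frac{\sum_{j\ge k}a_j^2\,|b_{j+1}(x)|^2}{\sum_{j\ge k}a_j^2},
\]
and define
\begin{equation}\label{eq:alg}
A_{n,k}(f)\,:=\,\underset{g\in V_k}{\rm argmin}\,
\sum_{i=1}^n\frac{|f(x_i)-g(x_i)|^2}{\varrho(x_i)},
\qquad
e(A_{n,k})\,:=\,\sup_{\|f\|_H\le1}\|f-A_{n,k}(f)\|_{L_2}.
\end{equation}
The minimizer is unique on all events considered below.
The original method has $\eta=1/2$.

For this choice, Ullrich~\cite{U20} showed that $e(A_{n,k})$ obeys a
bound of the type in Theorem~\ref{thm:DKU} with probability at least
$1-8n^{-c}$, provided that $n\ge128(2+c)\,k\ln n$.
See~\cite{KUV21} for related bounds and~\cite{SU23,KU26} for surveys.
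The underlying concentration inequalities bound the probability of
failure by a quantity that exceeds one when $n$ is much smaller than
$k\ln k$. In that range, success with high probability is impossible in
general, because of the coupon collector's problem.

Our main result bounds the probability of success on the whole range from
constant oversampling upwards. The probability may be tiny, but it is
essentially never smaller than that of the coupon collector.

\begin{thm}\label{thm:main}
Let $H$ be as above, $k\in\IN$, and let $x_1,\dots,x_n$ be i.i.d.\ with
density $\varrho_{k,\eta}$.
\begin{enumerate}
\item[(i)] If $\eta=1/2$ and $n\ge2^{18}k$, then
\[
\IP\bigl(e(A_{n,k})\le2\gamma_k\bigr)
\,\ge\,\bigl(1-e^{-2^{-14}\,n/k}\bigr)^k .
\]
\item[(ii)] For every $\eta\in(0,1/2]$ there is a constant $C_\eta$,
depending only on $\eta$, such that for $n\ge C_\eta k$
\[
\IP\bigl(e(A_{n,k})\le C_\eta\gamma_k\bigr)
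\,\ge\,\bigl(1-e^{-(1-\eta)^2\,n/k}\bigr)^k .
\]
\end{enumerate}
\end{thm}

Up to constants, the case $n\asymp k\ln n$ is the theorem of~\cite{U20}.
The case $n=2^{18}k$ gives Theorem~\ref{thm:DKU}, now for the
unchanged method of~\cite{KU21} and with probability at least
$(1-e^{-16})^k$. The form of the bound and its exponent are optimal.

\begin{thm}\label{thm:sharp}
For every $K\ge1$ there is a space $H$ such that, for all $k,n\in\IN$
and i.i.d.~points with an arbitrary distribution,
\[
\IP\bigl(\rad(x_1,\dots,x_n)\le K\gamma_k\bigr)
\,\le\,\bigl(1-(1-1/k)^n\bigr)^k .
\]
For the Sobolev space $H^1([0,1])$ and $k\ge2K$, the same holds with
$k$ replaced by $\lfloor k/(2K)\rfloor$ on the right-hand side.
\end{thm}

To combine the two theorems, let $p(n,k,K)$ be the probability of
$\rad\le K\gamma_k$ for the best sampling distribution in the
least favorable space. Then
\[
p(n,k,K)\,=\,\exp\bigl(-k\,e^{-(1+o(1))\,n/k}\bigr)
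\qquad\text{as}\quad\min\{k,\,n/k,\,K\}\to\infty .
\]
This is a statement about the worst space; a particular space may behave
better. We do not treat ratios $n/k$ close to one, and our constants are
far from optimal.

It was observed in~\cite{U20} that almost all point sets are good when
the oversampling is logarithmic. With constant oversampling, almost all
point sets are still close to a good one.

\begin{cor}\label{cor:repair}
Let $\eta=1/2$, $0<\varepsilon<1$ and
$n\ge k\cdot\max\{2^{18},\,2^{15}\ln(1/\varepsilon)\}$.
With probability at least $1-e^{-\varepsilon^2n/2}$, one can replace at
most $\varepsilon n$ of the i.i.d.~points such that the
algorithm~\eqref{eq:alg} for the new points satisfies
$e(A_{n,k})\le2\gamma_k$.
\end{cor}

The source of these results is an inequality for random matrices.
For $t,y>0$ let
\[
\psi(t,y)\,:=\,t\ln(t/y)-t+y
\]
be the Chernoff exponent. From $\ln r\ge1-1/r$ with $r=\sqrt{t/y}$ we get
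\begin{equation}\label{eq:psi}
\psi(t,y)\,\ge\,(\sqrt t-\sqrt y)^2 .
\end{equation}
We write $\preceq$ for the Loewner order and $\|\cdot\|$ for the
spectral norm.

\begin{thm}\label{thm:matrix}
Let $X_1,\dots,X_n$ be independent random positive semidefinite matrices
in $\IC^{m\times m}$ with $\tr X_i\le1$ almost surely, and let
$S=\sum_iX_i$.
\begin{enumerate}
\item[(a)] If $\IE S\preceq\nu I$ with $\nu>0$, then for all
$t>\nu_+:=(\sqrt\nu+1)^2$,
\[
\IP\bigl(\lambda_{\max}(S)<t\bigr)\,\ge\,\bigl(1-e^{-\psi(t,\nu_+)}\bigr)^m .
\]
\item[(b)] If $\IE S\succeq\nu I$ with $\nu>2$, then for all
$0<t<\nu_-:=(\sqrt{\nu-1}-1)^2$,
\[
\IP\bigl(\lambda_{\min}(S)>t\bigr)\,\ge\,\bigl(1-e^{-\psi(t,\nu_-)}\bigr)^m .
\]
\end{enumerate}
\end{thm}

The matrix Chernoff inequality~\cite{AW02,T12}, which only needs
$\|X_i\|\le1$, gives the lower bound $1-me^{-\psi(t,\nu)}$.
It is void unless $\psi(t,\nu)>\ln m$.
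The theorem of Marcus, Spielman and Srivastava~\cite{MSS15}, extended
to higher rank by Cohen~\cite{C16} and Br\"and\'en~\cite{B18}, says for
finitely supported matrices that $\lambda_{\max}(S)\le\nu_+$ has positive
probability. It only needs $\IE\tr X_i\le1$, but does not estimate that
probability. Theorem~\ref{thm:matrix} joins the two. At the price of
moving $\nu$ to $\nu_\pm$, the eigenvalues may be treated as if they
were independent.

The closest earlier work that we know is by Akbas and Sra~\cite{AS26},
who use determinantal weights to bound from below the probability that a
randomly signed sum of matrices has small norm. In the setting of the
matrix Spencer problem, they obtain $\exp(-Cm/K^2)$ for a norm below
$K\sqrt m$, see~\cite[Corollary~4.6]{AS26}. For Theorem~\ref{thm:main}
we need a rate per dimension that decays exponentially in the square of
the deviation.

\bigskip
\goodbreak

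\section*{The Proof}

We first derive Theorems~\ref{thm:main} and~\ref{thm:sharp} and the
corollary, taking the matrix inequalities for granted. These are
proved in the next section.

The reduction to random matrices is the one from~\cite{KU21,U20}.
On the set $\{\varrho>0\}$ define
\[
u(x):=\frac{\bigl(\overline{b_j(x)}\bigr)_{j\le k}}{\sqrt{\varrho(x)}},
\qquad
v(x):=\frac{\bigl(a_j\overline{b_{j+1}(x)}\bigr)_{j\ge k}}
{\gamma_k\sqrt{\varrho(x)}},
\qquad
y(x):=\bigl(u(x),v(x)\bigr)\in\ell_2 .
\]
Since $\eta\le1-\eta$ and $\sum_{j\ge k}a_j^2\le k\gamma_k^2$, we have
\begin{equation}\label{eq:norms}
\|u(x)\|_2^2\le\frac{k}{1-\eta}
\qquad\text{and}\qquad
\|y(x)\|_2^2\le\frac k\eta .
\end{equation}
All $b_j$ vanish where $\varrho$ does. Hence, if $x$ has density $\varrho$,
\[
E:=\IE\,y(x)y(x)^*
=\diag\bigl(1,\dots,1,\,a_k^2/\gamma_k^2,\,a_{k+1}^2/\gamma_k^2,\dots\bigr)
\preceq I,
\]
where the first $k$ entries equal one. Let
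$U=\sum_{i\le n}u(x_i)u(x_i)^*$ and $W=\sum_{i\le n}v(x_i)v(x_i)^*$,
and write $\|g\|_n^2=\sum_i|g(x_i)|^2/\varrho(x_i)$.

If $\lambda_{\min}(U)>0$, then $A_{n,k}$ is the orthogonal projection
onto $V_k$ with respect to $\|\cdot\|_n$. Let $\|f\|_H\le1$, and let
$g$ be the component of $f$ orthogonal to $V_k$. Then
$g=\sum_{j\ge k}c_ja_jb_{j+1}$ pointwise, with $\|c\|_2\le1$, and
\[
\lambda_{\min}(U)\,\|A_{n,k}g\|_{L_2}^2
\,\le\,\|A_{n,k}g\|_n^2\,\le\,\|g\|_n^2\,\le\,\gamma_k^2\,\|W\| .
\]
Moreover $f-A_{n,k}f=g-A_{n,k}g$, and the two terms on the right are
orthogonal in $L_2$. Therefore
\begin{equation}\label{eq:basic}
e(A_{n,k})^2\,\le\,a_k^2+\gamma_k^2\,\frac{\|W\|}{\lambda_{\min}(U)} .
\end{equation}

In~\cite{U20}, the numerator and the denominator are treated separately
and combined by a union bound. This is not possible for events of small
probability, so each of the following claims concerns both matrices at
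once. We write $\omega:=n/k$ and $L:=\lceil2^{18}\eta^{-3}\rceil$.

\medskip\noindent
{\bf Claim 1:}
If $0<\delta\le1$ and $\delta^2\eta N\ge2^{14}k$, then $N$ i.i.d.~points
with density $\varrho$ satisfy
\[
\IP\Big(\Big\|\frac1N\sum_{i=1}^Ny(x_i)y(x_i)^*-E\Big\|<\delta\Big)
\,\ge\,\Big(1-\exp\Big(-\frac{\delta^2\eta N}{2^{10}k}\Big)\Big)^N .
\]

\noindent
{\bf Claim 2:}
If $\omega$ exceeds a constant that depends only on $\eta$, then
\[
\IP\Big(\lambda_{\min}(U)\ge\frac{\eta^2n}{256}
\ \text{ and }\ \|W\|\le2Ln\Big)
\,\ge\,\bigl(1-e^{-(1-\eta)^2\omega}\bigr)^k .
\]
\medskip

Claim~2 and~\eqref{eq:basic} give Theorem~\ref{thm:main}(ii).
For part~(i), apply Claim~1 with $N=n$ and $\delta=\eta=1/2$.
On that event, $\lambda_{\min}(U)\ge n/2$ and $\|W\|\le3n/2$, so that
$e(A_{n,k})^2\le4\gamma_k^2$. By Bernoulli's inequality, and since
$\ln\omega\le2^{-14}\omega$ for $\omega\ge2^{18}$, its probability is at
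least
\begin{equation}\label{eq:prob}
\bigl(1-e^{-2^{-13}\omega}\bigr)^{\omega k}
\,\ge\,\bigl(1-\omega e^{-2^{-13}\omega}\bigr)^k
\,\ge\,\bigl(1-e^{-2^{-14}\omega}\bigr)^k .
\end{equation}

The claims rely on a two-sided version of Theorem~\ref{thm:matrix}.
It takes the place that Oliveira's inequality~\cite[Lemma~1]{O10} has
in~\cite{U20}.

\begin{prop}\label{prop:two}
Let $y_1,\dots,y_n$ be independent random vectors in $\IC^m$, or in
$\ell_2$ with $m=\infty$, such that $\|y_i\|_2\le1$ almost surely.
Let $S=\sum_iy_iy_i^*$ and $\|\IE S\|\le\nu$.
If $s>0$ and $16(s+4)\le\sqrt\nu$, then
\[
\IP\bigl(\|S-\IE S\|<16(s+4)\sqrt\nu\bigr)
\,\ge\,\bigl(1-e^{-s^2}\bigr)^{\min\{m,n\}} .
\]
\end{prop}

\begin{proof}[{\bf Proof of Claim 1}]
By~\eqref{eq:norms}, Proposition~\ref{prop:two} applies to the vectors
$\sqrt{\eta/k}\,y(x_i)$ with $\nu=\eta N/k$. Choose $s$ such that
$16(s+4)=\delta\sqrt\nu$. Since $\delta\sqrt\nu\ge128$, we have
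$s\ge\delta\sqrt\nu/32$, and the claim follows.
\end{proof}

\begin{proof}[{\bf Proof of Claim 2}]
We generate the sample in two stages. First draw $Ln$ independent points
$x_{i,l}$, $i\le n$, $l\le L$, with density $\varrho$. Then put
$x_i:=x_{i,l_i}$, where $l_1,\dots,l_n$ are uniform in $\{1,\dots,L\}$
and independent of each other and of the points.
The $x_i$ are i.i.d.\ with density $\varrho$.

Let $\mathcal E$ be the event of Claim~1 for the $N=Ln$ points of the
first stage and $\delta=\eta/4$. Since $\delta^2\eta L\ge2^{14}$, we have
for large $\omega$
\[
\IP(\mathcal E)\,\ge\,(1-e^{-16\omega})^{L\omega k}
\,\ge\,(1-L\omega e^{-16\omega})^k\,\ge\,(1-e^{-\omega})^k .
\]
On $\mathcal E$ we have $\|W\|\le2Ln$ for every choice of the $l_i$.

Now fix a first stage in $\mathcal E$. The matrices
$X_i=\frac{1-\eta}{k}u(x_i)u(x_i)^*$ are then independent and have trace
at most one. With $\beta:=\sqrt{(1-\eta)\omega}$, the expectation of their
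sum is at least $\nu I$, where $\nu=\beta^2(1-\eta/4)$.
Assume that $\eta\beta\ge32$ and let $t=(\eta\beta/16)^2$. Using
$\sqrt{\nu_-}\ge\sqrt\nu-2$ and
$\sqrt{1-\eta/4}-\sqrt{1-\eta/2}\ge\eta/8$, we find
\[
\sqrt{\nu_-}-\sqrt t\,\ge\,\beta\sqrt{1-\eta/2}+\frac{\eta\beta}{16}-2
\,\ge\,\beta\sqrt{1-\eta/2}.
\]
The event $\lambda_{\min}(\sum_iX_i)>t$ is the event
$\lambda_{\min}(U)>\eta^2n/256$. By Theorem~\ref{thm:matrix}(b)
and~\eqref{eq:psi}, its conditional probability is at least
$(1-e^{-(1-\eta)(1-\eta/2)\omega})^k$. It remains to multiply by
$\IP(\mathcal E)$ and to note that, for large $\omega$,
\[
(1-e^{-\omega})\bigl(1-e^{-(1-\eta)(1-\eta/2)\omega}\bigr)
\,\ge\,1-2e^{-(1-\eta)(1-\eta/2)\omega}
\,\ge\,1-e^{-(1-\eta)^2\omega}.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:sharp}}]
Consider $m$ disjoint sets with sampling probabilities $p_1,\dots,p_m$.
The numbers of points in these sets are negatively
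associated~\cite{DR98}. Hence all sets are hit with probability at most
\begin{equation}\label{eq:coupon}
\prod_{j=1}^m\bigl(1-(1-p_j)^n\bigr)\,\le\,\bigl(1-(1-1/m)^n\bigr)^m,
\end{equation}
where we used that $p\mapsto\ln(1-(1-p)^n)$ is concave and increasing.
Also, $\rad\ge\|f\|_{L_2}$ for every $f$ in the unit ball of $H$ that
vanishes at the points, since $f$ and $-f$ give the same data.

Take $D=\IN$ with the counting measure, $a_j=(2K)^{-j}$ and
$\|f\|_H^2=\sum_{j\ge1}|f(j)|^2/a_{j-1}^2$.
Then $\gamma_k^2\le\frac43a_k^2$, so $K\gamma_k<a_{k-1}$.
If some $j\le k$ is not sampled, then $\rad\ge a_{j-1}>K\gamma_k$.
Now apply~\eqref{eq:coupon} with $m=k$.

For $H^1([0,1])$ with $\|f\|_H^2=\|f\|_{L_2}^2+\|f'\|_{L_2}^2$, we have
$a_j=(1+\pi^2j^2)^{-1/2}$ and thus $\gamma_k\le1/(2k)$.
Let $m=\lfloor k/(2K)\rfloor$. If one of the intervals
$(\frac{j-1}m,\frac jm)$ contains no point, then the restriction of
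$\sin(\pi mx)$ to it, extended by zero, shows that
$\rad\ge(1+\pi^2m^2)^{-1/2}>1/(4m)\ge K\gamma_k$.
Apply~\eqref{eq:coupon} again.
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:repair}}]
Let $\mathcal G$ be the set of $n$-tuples in $\{\varrho>0\}$ that satisfy
the inequality in Claim~1 with $\delta=1/2$, and let $\Delta$ be the
Hamming distance from $(x_1,\dots,x_n)$ to $\mathcal G$.
It is measurable: the inequality is strict and $\ell_2$ is separable,
so the replacements can be taken from a fixed countable set.
By McDiarmid's inequality~\cite{M89}, each of the events
$\pm(\Delta-\IE\Delta)\ge s$ has probability at most $e^{-2s^2/n}$.
Taking $s=\IE\Delta$ and using~\eqref{eq:prob}, we obtain
\[
\frac{2(\IE\Delta)^2}{n}\,\le\,\ln\frac1{\IP(\mathcal G)}
\,\le\,2k\,e^{-2^{-14}\omega}\,\le\,2k\varepsilon^2 .
\]
Hence $\IE\Delta\le\varepsilon\sqrt{nk}\le\varepsilon n/2$, and the upper
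tail with $s=\varepsilon n/2$ gives the result.
\end{proof}

\bigskip
\goodbreak

\section*{The Proof of the Matrix Inequalities}

The \emph{mixed characteristic polynomial} of positive semidefinite
matrices $B_1,\dots,B_n\in\IC^{m\times m}$ is
\[
\chi[B_1,\dots,B_n](x)\,:=\,\prod_{i=1}^n(1-\partial_{z_i})\,
\det\Big(xI+\sum_{i=1}^nz_iB_i\Big)\Big|_{z=0}.
\]
It is monic of degree $m$ and symmetric in the $B_i$. Multiplying all
$B_i$ by $\kappa>0$ multiplies its roots by $\kappa$.

A real polynomial is \emph{real stable} if it does not vanish when all
variables have positive imaginary part. A point $z\in\IR^n$ is
\emph{above the roots} of $p$ if $p>0$ on $z+[0,\infty)^n$.
At such points we write $\Phi_p^i=\partial_{z_i}p/p$.
We use the following known facts.

\begin{enumerate}
\itemsep=1mm
\item[(F1)] The polynomial $\det(xI+\sum_iz_iB_i)$ is real stable.
Real stability is preserved by $1-\partial_{z_i}$, and by giving a real
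value to a variable unless the result is zero. In particular, $\chi$ has
only real roots \cite[Section~3.2 and Corollary~4.4]{MSS15}.
The substitution $z\mapsto-z$ shows that $1+\partial_{z_i}$ preserves
real stability as well.
\item[(F2)] If $\sum_iB_i=I$ and $\tr B_i\le\epsilon$ for all $i$, then
the roots of $\chi[B_1,\dots,B_n]$ are at most $(1+\sqrt\epsilon)^2$
\cite[Theorem~5.1]{MSS15}.
\item[(F3)] Above the roots of a real stable $p$, each $\Phi_p^i$ is
nonincreasing and convex in every coordinate \cite[Lemma~5.7]{MSS15}.
\item[(F4)] The eigenvalues of $\sum_iB_i$ lie between the smallest and
the largest root of $\chi[B_1,\dots,B_n]$ \cite[Theorem~5.2]{B18}.
\item[(F5)] For Hermitian $A$ and $B$, the eigenvalues of $A+B$ are
majorized by the logarithms of the eigenvalues of $e^{A/2}e^Be^{A/2}$.
This is the strong form of the Golden--Thompson inequality,
see~\cite[Section~IX.3]{Bh97}.
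\end{enumerate}

Theorem~\ref{thm:matrix} will follow from the next result. Its right-hand
side is what the scalar Chernoff bound gives for $m$ independent Poisson
variables with means $\lambda_1,\dots,\lambda_m$.

\begin{prop}\label{prop:master}
Let $X_1,\dots,X_n$ and $S$ be as in Theorem~\ref{thm:matrix}, and let
$\lambda_1,\dots,\lambda_m$ be the roots of
$\chi[\IE X_1,\dots,\IE X_n]$. For all real $t$ and $\theta\ne0$,
\[
\IP\bigl(\theta(tI-S)\text{ is positive definite}\bigr)\,\ge\,
\prod_{j=1}^m\Big(1-\exp\bigl((e^\theta-1)\lambda_j-\theta t\bigr)\Big)_+ .
\]
\end{prop}

As in the method of interlacing families~\cite{MSS15}, we treat one
summand at a time. Instead of the largest root, however, we follow a
function of all the roots that takes values in $[0,1]$ and can therefore
be compared with a probability. The first lemma, a form of the
interlacing property, turns a single summand into a rank-one
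perturbation. For $w\in[0,\infty)^m$ let $Z(w)$ be the matrix with
entries $\sqrt{w_iw_j}$. It is positive semidefinite, of rank at most
one, and has trace $\sum_jw_j$.

\begin{lem}\label{lem:rankone}
Fix positive semidefinite $B_1,\dots,B_{n-1}$, and let $\Lambda$ be the
diagonal matrix of the roots of $p=\chi[B_1,\dots,B_{n-1}]$.
There is a linear map $w$ from the Hermitian matrices to $\IR^m$ such
that, for every $B\succeq0$, we have $w(B)\in[0,\infty)^m$,
$\sum_jw_j(B)=\tr B$ and
\[
\chi[B_1,\dots,B_{n-1},B](x)\,=\,\det\bigl(xI-\Lambda-Z(w(B))\bigr).
\]
\end{lem}

\begin{proof}
Let
\[
P(x,z)\,=\,\prod_{i<n}(1-\partial_{z_i})
\det\Big(xI+\sum_{i<n}z_iB_i+zB\Big)\Big|_{z_1=\dots=z_{n-1}=0}.
\]
Then $P(x,0)=p(x)$, and $r_B(x):=\partial_zP(x,0)$ is linear in $B$.
It has degree at most $m-1$, and its coefficient at $x^{m-1}$ is $\tr B$.
The polynomial in the lemma is $p-r_B$.

Let $B\succeq0$ and $\operatorname{Im}x>0$. By~(F1), the zeros $\zeta_l$
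of $P(x,\cdot)$ have nonpositive imaginary part, and they are nonzero
because $p(x)\ne0$. Hence $r_B(x)/p(x)=-\sum_l1/\zeta_l$ has nonpositive
imaginary part. A real rational function with this property has only
simple real poles, with positive residues, as one sees from the
leading term at a pole. Dividing each residue equally among the copies of
the corresponding root of $p$, we get
\[
\frac{r_B(x)}{p(x)}\,=\,\sum_{j=1}^m\frac{w_j(B)}{x-\Lambda_{jj}},
\]
where $w_j(B)\ge0$ depends linearly on $B$. Letting $x\to\infty$ gives
$\sum_jw_j(B)=\tr B$. The formula for the determinant of a rank-one
update completes the proof.
\end{proof}

For a Hermitian matrix $T$ with eigenvalues $\lambda_j(T)$, in
nonincreasing order, put
\[
h(T)\,:=\,\prod_j\bigl(1-\lambda_j(T)\bigr)_+ .
\]
This equals $\det(I-T)$ if $I-T$ is positive definite, and is zero
otherwise. It is nonincreasing in every eigenvalue.
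The following lemma is the key step.

\begin{lem}\label{lem:step}
Let $A$ be a real diagonal matrix, $\theta\ne0$ and
$\kappa=(e^\theta-1)/\theta$. If $w$ is a random vector in $[0,\infty)^m$
with $\sum_jw_j\le1$, then
\[
\IE\,h\bigl(e^{A+\theta Z(w)}\bigr)\,\ge\,
h\bigl(e^{A+\theta Z(\kappa\IE w)}\bigr).
\]
\end{lem}

\begin{proof}
Let $\bar w=\kappa\IE w$, and for $w'\in[0,\infty)^m$ let
$T(w')=e^{A/2}(I+\theta Z(w'))e^{A/2}$. We show that
\begin{equation}\label{eq:chain}
\IE\,h\bigl(e^{A+\theta Z(w)}\bigr)\,\ge\,\IE\,h\bigl(T(\kappa w)\bigr)
\,\ge\,h\bigl(T(\bar w)\bigr)\,\ge\,h\bigl(e^{A+\theta Z(\bar w)}\bigr).
\end{equation}

\emph{First inequality.}
For Hermitian $B$ we have $h(e^{A+B})\ge h(e^{A/2}e^Be^{A/2})$.
Indeed, if the right-hand side is positive, then all eigenvalues of both
matrices lie in $(0,1)$ by~(F5). The inequality then follows from~(F5)
and the concavity of $\xi\mapsto\ln(1-e^\xi)$ on $(-\infty,0)$.
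We take $B=\theta Z(w)$. The eigenvalues of $Z(w)$ lie in $[0,1]$,
where $e^{\theta\xi}\le1+\theta\kappa\xi$ by convexity.
Hence $e^{A/2}e^Be^{A/2}\preceq T(\kappa w)$, and the inequality holds
for every realization of $w$.

\emph{Second inequality.}
We may assume that $I-T(\bar w)$ is positive definite.
The function $\ell(w')=\det(I-T(w'))$ is affine, since
\[
\ell(w')\,=\,\prod_j\bigl(1-e^{A_{jj}}\bigr)
-\theta\sum_jw'_j\,e^{A_{jj}}\prod_{l\ne j}\bigl(1-e^{A_{ll}}\bigr).
\]
For either sign of $\theta$, the matrix $I-T(w')$ arises from
$I-T(\bar w)$ by adding one positive semidefinite matrix of rank at most
one and subtracting another. So it has at most one nonpositive
eigenvalue, which implies $h(T(w'))=\max\{\ell(w'),0\}$. Therefore
\[
\IE\,h(T(\kappa w))\,\ge\,\IE\,\ell(\kappa w)\,=\,\ell(\bar w)
\,=\,h(T(\bar w)).
\]

\emph{Third inequality.}
Let $M=A+\theta Z(\bar w)$. For real $\xi$ we have
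$e^{\xi I-A}\succeq I+\xi I-A$, and thus
\[
e^{-A/2}\bigl(T(\bar w)-e^\xi I\bigr)e^{-A/2}
\,=\,I+\theta Z(\bar w)-e^{\xi I-A}\,\preceq\,M-\xi I .
\]
By Sylvester's law of inertia, $T(\bar w)$ has at most as many eigenvalues
above $e^\xi$ as $M$ has above $\xi$. Taking $\xi=\lambda_j(M)$ gives
$\lambda_j(T(\bar w))\le e^{\lambda_j(M)}$ for every $j$.
This proves~\eqref{eq:chain}.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:master}}]
For positive semidefinite $B_1,\dots,B_n$ define
\[
\Pi(B_1,\dots,B_n)\,:=\,\prod_{\xi}\bigl(1-e^{\theta(\xi-t)}\bigr)_+
\,\in\,[0,1],
\]
where $\xi$ runs over the roots of $\chi[B_1,\dots,B_n]$, with
multiplicity. By Lemma~\ref{lem:rankone},
$\Pi(B_1,\dots,B_{n-1},B)=h(e^{A+\theta Z(w(B))})$ with
$A=\theta(\Lambda-tI)$. Since $w$ is linear and
$\sum_jw_j(X_i)=\tr X_i\le1$, Lemma~\ref{lem:step} gives
\[
\IE\,\Pi(B_1,\dots,B_{n-1},X_i)\,\ge\,
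\Pi(B_1,\dots,B_{n-1},\kappa\IE X_i).
\]
By symmetry and independence, we can apply this to each argument in turn,
and obtain
\[
\IE\,\Pi(X_1,\dots,X_n)\,\ge\,\Pi(\kappa\IE X_1,\dots,\kappa\IE X_n).
\]
The roots on the right are $\kappa\lambda_j$, so the right-hand side is
the product in the proposition. If $\Pi(X_1,\dots,X_n)>0$, then every root
$\xi$ of $\chi[X_1,\dots,X_n]$ satisfies $\theta(t-\xi)>0$, and by~(F4)
so does every eigenvalue of $S$. Since $\Pi\le1$, the left-hand side is
at most the probability in question.
\end{proof}

Next we locate the roots. The upper bound is~(F2). For the lower bound we
adapt the barrier argument of~\cite{MSS15} to the operators
$1+\partial_{z_j}$.

\begin{lem}\label{lem:roots}
Let $B_1,\dots,B_n$ be positive semidefinite with $\tr B_i\le1$.
If $\sum_iB_i\preceq\nu I$ with $\nu>0$, then all roots of
$\chi[B_1,\dots,B_n]$ are at most $\nu_+$.
If $\sum_iB_i\succeq\nu I$ with $\nu>2$, then all roots are at least
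$\nu_-$.
\end{lem}

\begin{proof}
For the first statement, append positive semidefinite matrices of trace at
most one until the sum equals $\nu I$. By Lemma~\ref{lem:rankone}, this
does not decrease the largest root. Then divide by $\nu$ and
apply~(F2) with $\epsilon=1/\nu$.

For the second, let $r=\sqrt{\nu-1}>1$, $\delta=1-1/r$ and
$\varphi=1/(\delta+r-1)$. Fix a real $x<\nu_-=(r-1)^2$ and define
\[
P_0(z)=\det\Big(\sum_iz_iB_i-xI\Big),\qquad
P_j=(1+\partial_{z_j})P_{j-1}.
\]
Since $\delta\nu-x>\delta\nu-(r-1)^2=1/\varphi$, the point
$(\delta,\dots,\delta)$ is above the roots of $P_0$, and there
$\Phi_{P_0}^i\le\varphi\tr B_i\le\varphi$ for all $i$.
The $P_j$ are real stable by~(F1), and
$P_n(0)=(-1)^m\chi[B_1,\dots,B_n](x)$.
It therefore suffices to prove the following step, which we apply for
$j=1,\dots,n$ to get $P_n(0)>0$. Let $\mathbf e_j$ be the $j$-th unit
vector.

\emph{If $z$ is above the roots of a real stable $p$ and
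$\Phi_p^i(z)\le\varphi$ for all $i$, then $z':=z-\delta\mathbf e_j$ is
above the roots of $q:=(1+\partial_{z_j})p$ and
$\Phi_q^i(z')\le\varphi$ for all $i$.}

Let $\tilde z\in z+[0,\infty)^n$. By~(F1) and~(F3),
\[
p(\tilde z-s\mathbf e_j)=p(\tilde z)\prod_l(1-sc_l)
\qquad\text{with}\quad c_l>0,\quad
\sum_lc_l=\Phi_p^j(\tilde z)\le\varphi .
\]
As $\delta\varphi<1$, this is positive for $s=\delta$. So $z'$ is above
the roots of $p$. Since $\Phi_p^j\ge0$ above the roots, $z'$ is also
above the roots of $q=p\,(1+\Phi_p^j)$. With $\tilde z=z$ we obtain
\[
1+\Phi_p^j(z')\,=\,1+\sum_l\frac{c_l}{1-\delta c_l}
\,\le\,1+\frac{\varphi}{1-\delta\varphi}\,=\,\frac r{r-1}\,=\,\frac1\delta .
\]
Finally, $\partial_{z_i}\Phi_p^j=\partial_{z_j}\Phi_p^i\le0$ and the
convexity in~(F3) give
\[
\Phi_q^i(z')\,=\,\Phi_p^i(z')
+\frac{\partial_{z_j}\Phi_p^i(z')}{1+\Phi_p^j(z')}
\,\le\,\Phi_p^i(z')+\delta\,\partial_{z_j}\Phi_p^i(z')
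\,\le\,\Phi_p^i(z)\,\le\,\varphi.\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:matrix}}]
Apply Proposition~\ref{prop:master} with $\theta=\ln(t/\nu_\pm)$, which is
positive in case~(a) and negative in case~(b). In both cases
Lemma~\ref{lem:roots} yields
\[
(e^\theta-1)\lambda_j-\theta t\,\le\,(e^\theta-1)\nu_\pm-\theta t
\,=\,-\psi(t,\nu_\pm).\qedhere
\]
\end{proof}

It remains to prove Proposition~\ref{prop:two}. We first treat a random
choice from pairs. The direct sum used here goes back to~\cite{MSS15},
and the completion to a multiple of the identity to~\cite{AkW14}.

\begin{lem}\label{lem:half}
Let $p_1,q_1,\dots,p_N,q_N$ be vectors of norm at most one in a space of
finite dimension $r$. Let $M=\frac12\sum_l(p_lp_l^*+q_lq_l^*)$ and
$\|M\|\le\nu$ with $\nu>0$. Choose $y_l$ as $p_l$ or $q_l$ by independent
fair coins. For every $s>0$, with probability at least
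$(1-e^{-s^2})^{2r}$,
\[
\Big\|\sum_ly_ly_l^*-M\Big\|\,\le\,2\sqrt{2\nu}\,(1+s)+2(1+s)^2 .
\]
\end{lem}

\begin{proof}
Let $y_l'$ be the vector that was not chosen, and let
$R=\sum_ly_ly_l^*-M$. Consider the independent $2r\times2r$ matrices
$\frac12(y_ly_l^*\oplus y_l'y_l'^*)$, which have trace at most one.
Add deterministic positive semidefinite matrices of trace at most one
whose sum is $\frac12\bigl((\nu I-M)\oplus(\nu I-M)\bigr)$.
The total sum is $\frac12\bigl(\nu I+(R\oplus(-R))\bigr)$. It has
expectation $\frac\nu2I$ and largest eigenvalue $\frac12(\nu+\|R\|)$.
Now apply Theorem~\ref{thm:matrix}(a) with
$t=(\sqrt{\nu/2}+1+s)^2$, and use~\eqref{eq:psi}.
\end{proof}

Repeated halving was used to select frames and sampling points
in~\cite{NOU16,NSU22,DKU23}. We halve at random, so that the surviving
vectors still have the original distribution, and we keep track of the
probability of each round.

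\begin{proof}[{\bf Proof of Proposition~\ref{prop:two}}]
Let $d=\min\{m,n\}$, $\tau=s+4$ and $J\in\IN$. Level $J$ consists of
$2^J$ copies of each $y_i$, all independent. For $j=J-1,\dots,0$, level
$j$ is obtained from level $j+1$ as follows: arrange the copies of each
$y_i$ in consecutive pairs, and keep one member of each pair according to
an independent fair coin. Let $S_j$ be $2^{-j}$ times the sum of the
matrices $yy^*$ over level $j$. The coins are independent of the vectors,
so $S_0$ has the same distribution as $S$.

The expected squared Hilbert--Schmidt norm of $S_J-\IE S$ is at most
$n2^{-J}$. Hence the event
$\mathcal E_J=\{\|S_J-\IE S\|<\tau\sqrt\nu\}$ has probability tending to
one as $J\to\infty$. For $0\le j<J$ put
\[
s_j=\sqrt{s^2+2(j+1)},\qquad
\epsilon_j=4\cdot2^{-j/2}\sqrt\nu\,(1+s_j)+2\cdot2^{-j}(1+s_j)^2,
\]
and $\mathcal E_j=\{\|S_j-S_{j+1}\|\le\epsilon_j\}$.

We have $1+s_j\le1+s+\sqrt{2(j+1)}$. The weights $2^{-j/2}$, $j\ge0$,
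have sum $2+\sqrt2$, which is also the mean of $j+1$ for the normalized
weights. For the weights $2^{-j}$, both numbers equal $2$.
The inequalities of Jensen and Minkowski thus give
\[
\sum_{j\ge0}2^{-j/2}(1+s_j)\le\tfrac72\,\tau
\qquad\text{and}\qquad
\sum_{j\ge0}2^{-j}(1+s_j)^2\le2\tau^2 .
\]
Since $16\tau\le\sqrt\nu$, it follows that
$\sum_j\epsilon_j\le14\tau\sqrt\nu+4\tau^2\le15\tau\sqrt\nu$.
Consequently, on $\mathcal E_J\cap\dots\cap\mathcal E_j$,
\begin{equation}\label{eq:levels}
\|S_j-\IE S\|<16\tau\sqrt\nu\le\nu
\qquad\text{and}\qquad\|S_j\|\le2\nu .
\end{equation}

Now condition on the levels $J,\dots,j+1$, and assume that
$\mathcal E_J,\dots,\mathcal E_{j+1}$ occur. The vectors of level $j+1$
span a space of dimension at most $2^{j+1}d$. We apply
Lemma~\ref{lem:half} in this space, with $M=2^jS_{j+1}$ and with
$2^{j+1}\nu$ and $s_j$ in place of $\nu$ and $s$. After division by
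$2^j$, the bound of the lemma becomes $\epsilon_j$. Since
$1-aq\ge(1-q)^a$ for $a,q\in(0,1)$, the conditional probability of
$\mathcal E_j$ is at least
\[
\bigl(1-e^{-s_j^2}\bigr)^{2^{j+2}d}
\,\ge\,\bigl(1-e^{-s^2}\bigr)^{2^{j+2}e^{-2(j+1)}d}.
\]
Finally, $\sum_{j\ge0}2^{j+2}e^{-2(j+1)}=4/(e^2-2)<1$. Therefore
\[
\IP(\mathcal E_J\cap\dots\cap\mathcal E_0)
\,\ge\,\IP(\mathcal E_J)\,\bigl(1-e^{-s^2}\bigr)^d .
\]
We conclude by~\eqref{eq:levels} with $j=0$, letting $J\to\infty$.
\end{proof}

\bigskip

\end{document}
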